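# Dimension Reduction for Mixtures of $k$ Arbitrary Gaussians

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that any $k$ Gaussians on $\mathbb R^d$, with arbitrary means and covariances, are statistically equivalent up to error $\eta$ to $k$ Gaussians in dimension $O_k(\log^{k-1}(1/\eta))$. Equivalence means that samples can be converted in both directions without knowing which component produced them. No linear map achieves this, even for two spherical Gaussians. For fixed $k$, the reduction can be computed from the components in polynomial time. The dimension bound is optimal up to a constant for $k=2$, and its exponent is optimal up to a factor of two for every $k$. Our main tools are *Gaussian sections*, which take the place of projections, and a proof that $L$ moments determine the characteristic function of a quadratic polynomial in Gaussians up to error $e^{-\Omega(L)}$.

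## 1 Introduction

### 1.1 Background and Motivation

A mixture of $k$ Gaussians with a common covariance is a low-dimensional object. After whitening, the components differ only along the affine span of their means, and projecting onto those $k-1$ dimensions loses no information. This fact underlies spectral algorithms [VW02] and sharp estimation rates [DWYZ20].

For arbitrary covariances, projection fails. The two distributions
$$\mathcal N(0,I_d)\quad\text{and}\quad\mathcal N\big(0,(1+d^{-1/2})I_d\big)\tag{1.1}$$
are at constant total variation distance, but their images under any linear map of rank $m$ are at distance $O(\sqrt{m/d})$. Bakshi, Diakonikolas, Jia, Kane, Kothari and Vempala [BDJ+20] identify this loss as the obstacle to making the algorithm of Moitra and Valiant [MV10] robust.

The robust learner of [BDJ+20] does find a useful subspace, of dimension polynomial in the inverse accuracy. It approximately contains the means and certain low-rank parts of the covariances. The high-rank parts stay outside it and require a separate tensor decomposition. Likewise, the dimension-free identifiability theorems of [BDJ+20, LM20] are proved directly in $\mathbb R^d$.

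Example (1.1), however, rules out only linear maps. It leaves open whether high dimension allows any new statistical relationships among $k$ Gaussians.

**Question 1.1.** *Is every mixture of $k$ arbitrary Gaussians statistically equivalent to a mixture of $k$ Gaussians in low dimension? If so, how low?*

### 1.2 Our Results

A *family* is a tuple $\mathbf G=(G_1,\dots,G_k)$ of Gaussians on a common Euclidean space. Singular covariances are allowed. We use the standard notion of equivalence between statistical experiments [LeC86].

**Definition 1.2 (Le Cam Distance).** The distance $\Delta(\mathbf G,\mathbf G')$ is the infimum of all $\eta$ for which there are randomized maps (Markov kernels) $T,T'$ with
$$d_{\rm TV}(TG_i,G_i')\le\eta\quad\text{and}\quad d_{\rm TV}(T'G_i',G_i)\le\eta\qquad\text{for all }i\in[k].$$
Let $m_k(\eta)$ be the least $m$ such that every family of $k$ Gaussians, in every dimension, is within distance $\eta$ of a family on $\mathbb R^m$.

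**Theorem 1.3 (Main Result).** *There is a universal constant $C$ such that for all $k\ge2$ and $0<\eta\le1/2$,*
$$m_k(\eta)\le\big(Ck\log(k/\eta)\big)^{k-1}.$$

**Discussion.**

1. *What is preserved.* The maps do not depend on mixing weights. For every $w$, the map $T$ turns an $\epsilon$-corruption of $\sum_iw_iG_i$, in total variation, into an $(\epsilon+\eta)$-corruption of $\sum_iw_iG'_i$, and $T'$ does the reverse. All total variation distances between mixtures and all optimal classification errors are preserved to within $2\eta$.

2. *Dependence on the accuracy.* The natural approach is to keep the large eigendirections and apply a central limit theorem to the rest. It leads to dimensions polynomial in $1/\eta$. With Theorem 1.3, an entire sample of size $S$ can be converted, with total error $1/S$, into $O_k(\log^{k-1}S)$ dimensions.

3. *Covariances are traded for means.* The new components may have different means even when the original ones are centered. This is necessary: a common mean forces dimension $\eta^{-\Omega(1)}$, already for (1.1). See Proposition 6.4.

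**An Efficient Reduction.** We work with exact real arithmetic, including elementary functions, eigendecompositions and Gaussian sampling.

**Theorem 1.4 (Polynomial-Time Reduction).** *Given the parameters of $\mathbf G$ and $0<\eta\le1/2$, one can compute in time $\mathrm{poly}_k(d/\eta)$ a family $\mathbf G'$ in dimension $O_k(\log^{k-1}(1/\eta))$ with $\Delta(\mathbf G,\mathbf G')\le\eta$. Maps $T,T'$ with error $\eta$ can be applied to a point in time $\mathrm{poly}_k(d/\eta)$.*

The components are part of the input, so this is not a learning algorithm.

**Lower Bounds.** A power of the logarithm is unavoidable, and that power must grow linearly with $k$.

**Theorem 1.5 (Lower Bound).** *For fixed $k\ge2$ and $\eta\to0$, we have $m_k(\eta)=\Omega(\log(1/\eta))$ and*
$$m_k(\eta)=\Omega_k\left(\Big(\frac{\log(1/\eta)}{\log\log(1/\eta)}\Big)^{(k-1)/2}\right).$$

Thus $m_2(\eta)=\Theta(\log(1/\eta))$, and in general $m_k(\eta)=(\log(1/\eta))^{\Theta(k)}$. For $k\ge3$ we do not determine the exponent within the range $[(k-1)/2,\,k-1]$.

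**Exact Reduction.** Finitely many quantities can be preserved with no error. Write $g_i$ for the density of $G_i$ with respect to a common dominating measure. A *functional* is a quantity $\int F(g_1,\dots,g_k)$, where $F:[0,\infty)^k\to\mathbb R$ is homogeneous of degree one, is continuous on the relative interior of each face, and satisfies, for some constant $A$,
$$|F(p)|\le A\Big(\sum_ip_i\Big)\Big(1+\max_{p_ip_j>0}\log\frac{p_i}{p_j}\Big)^A.$$
Examples are the total variation distance, the squared Hellinger distance and the KL divergence (when finite) between two mixtures with given weights.

**Theorem 1.6 (Exact Reduction).** *For every family of $k$ Gaussians and any $N\ge1$ functionals, there is a family on $\mathbb R^{N+k-1}$ on which these functionals take the same values.*

**Corollary 1.7.**

1. *For any mixtures $\mathcal M=\sum_{i\le k}w_iG_i$ and $\widetilde{\mathcal M}=\sum_{j\le k}\tilde w_j\widetilde G_j$, there are two Gaussian mixtures on $\mathbb R^{k^2+2k}$ with the same weights, the same $d_{\rm TV}(\mathcal M,\widetilde{\mathcal M})$, and the same $d_{\rm TV}(G_i,\widetilde G_j)$ for all $i,j$.*
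2. *For every $\mathbf G$ and $0<\eta<1$, there is a family in dimension $O(1/\eta)^k$ that preserves the total variation distance between every two mixtures of $\mathbf G$ up to a factor $1\pm\eta$.*

By the first part, the identifiability theorem [BDJ+20, Theorem 9.1] is equivalent, with identical bounds, to its special case $d=k^2+2k$.

### 1.3 Related Prior Work

We know of no earlier study of $m_k(\eta)$. The closest structural results are the subspace of [BDJ+20, Proposition 3.5] and the decomposition of tuples of Gaussian quadratics in [DDS14]. Both depend polynomially on the accuracy. Ghazi, Kamath and Raghavendra [GKR18] reduce the number of variables in Gaussian polynomials while approximately preserving their correlations. An asymptotic trade of covariances for means appears in [GNZ10]. For location mixtures, Lee and Ma [LeeM26] prove dimension-free comparisons between divergences.

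Our sections come from localization [LS93, Eld13]. Lemma 3.1 is a real Gaussian version of the low-rank decompositions of Klartag [Kla17, Theorem 3.3] and of Eldan, Koehler and Zeitouni [EKZ20, Theorem 12]. The idea is theirs, and we include a short variational proof of the form we need. Comparing experiments through their posteriors is due to Le Cam [LeC86]. Our use of moments in the Fourier domain, and our counting lower bound, are similar in spirit to the treatment of Poisson multinomial distributions in [DKS16].

### 1.4 Organization

Section 2 collects preliminaries. Section 3 constructs sections and proves Theorem 1.6. Sections 4, 5 and 6 prove Theorems 1.3, 1.4 and 1.5, respectively.

### 1.5 Overview of Techniques

**Sections in Place of Projections.** Everything statistical about a family is contained in the laws of its $k-1$ log-likelihood ratios, which are quadratic polynomials. A projection averages out their high-rank parts. We instead restrict them to an affine subspace, which may lie far from the origin. Restricting $x^\top Ax$ to $x=u+Bz$ creates a linear term $2u^\top ABz$, and this term can carry the variance of the discarded directions. Localization gives an $N$-dimensional restriction that preserves any $N$ expectations.

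**Few Expectations Suffice.** The main step is to find polylogarithmically many expectations that determine the family. Generic moment arguments lose too much, since the eigenvalues of a quadratic may occupy many scales and its generating function may have singularities very near the origin. We use the following dichotomy at each frequency. Either the characteristic function is already negligible, or all the singularities can be cleared by an entire function of small growth. In the second case, the Schwarz lemma turns $L$ matching moments into error $e^{-\Omega(L)}$. There are $O_k(L^{k-1})$ mixed moments to match, which gives Theorem 1.3.

**Counting.** For the lower bound, we encode $L^{k-1}$ real numbers in a family so that they survive a small perturbation in Le Cam distance. A family on $\mathbb R^m$ has only $O(km^2)$ parameters, and a pair has only $O(m)$ up to affine maps.

## 2 Preliminaries

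**Basic Notation.** The letters $C,c$ denote positive universal constants that may change from line to line, and $\gamma$ is the standard Gaussian density. A *quadratic* is a real polynomial of degree at most two. Gaussians with different affine supports are mutually singular. A family is *nonsingular* if all its covariances are invertible. In that case we write
$$Y_i=\log(g_i/g_1),\qquad Y=(Y_2,\dots,Y_k).$$
Each $Y_i$ is a quadratic. Throughout, $0<\omega<1/2$.

**Fact 2.1 (Anti-Concentration, [CW01]).** *For a Gaussian $G$, a quadratic $q$ with $\|q\|_{L^2(G)}>0$, and $s>0$, we have $G\big(|q|\le s\|q\|_{L^2(G)}\big)\le C\sqrt s$.*

### 2.1 Comparing Posteriors

Let $\bar G=\frac1k\sum_iG_i$, and let $p(x)=(g_1(x),\dots,g_k(x))/\sum_jg_j(x)$ be the posterior of the label. Let $\pi$ be the law of $p(x)$ for $x\sim\bar G$. We write $W(\mathbf G,\mathbf G')$ for the Wasserstein-1 distance between $\pi$ and $\pi'$, with the $\ell_1$ metric on the simplex.

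**Lemma 2.2 (From Posteriors to Maps).** *We have $\Delta\le kW$. Moreover, maps with error $k(W+\omega)$ can be applied using $(k/\omega)^{O(k)}$ samples, posterior evaluations and arithmetic operations.*

*Proof.* Let $(x,x')$ be a coupling of $\bar G$ and $\bar G'$. Let $T$ draw $x'$ given $x$, and let $T'$ draw $x$ given $x'$. Reweighting the coupling by $kp_i(x)$ gives $x'$ the law $TG_i$. Reweighting it by $kp_i'(x')$ gives $x'$ the law $G_i'$. Hence
$$d_{\rm TV}(TG_i,G_i')\le k\,\mathbb E\|p(x)-p'(x')\|_1,$$
and symmetrically for $T'$. Lifting an optimal coupling of $\pi$ and $\pi'$ proves the first claim.

For the second, draw $S$ samples from each of $\bar G$ and $\bar G'$. Compute a minimum-cost perfect matching between their posteriors and return a uniformly random matched pair. This is a coupling of $\bar G$ and $\bar G'$. To sample its conditional law given one point, plant that point at a random position and draw all the others.

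Partition the simplex into $J=(k/\omega)^{O(k)}$ cells of diameter at most $\omega/4$. Each empirical posterior law is then within expected distance $\omega/4+\sqrt{J/S}$ of the true one. So for $S\ge16J/\omega^2$, the coupling has cost at most $W+\omega$. ∎

**Lemma 2.3 (From Characteristic Functions to Posteriors).** *Let $\mathbf G,\mathbf G'$ be nonsingular, let $R\ge1$, and suppose that for all $i\in[k]$ and $t\in\mathbb R^{k-1}$,*
$$\mathbb E_{G_i}\|Y\|\le R,\qquad\big|\mathbb E_{G_i}e^{\mathrm i\langle t,Y\rangle}-\mathbb E_{G'_i}e^{\mathrm i\langle t,Y'\rangle}\big|\le\zeta(1+\|t\|).$$
*If $\zeta\le(\omega/(kR))^{Ck}$ for a sufficiently large $C$, then $W(\mathbf G,\mathbf G')\le\omega$.*

*Proof.* The posterior is the softmax of $(0,Y)$, which is a 2-Lipschitz function of $Y$. By Kantorovich duality, it suffices to show that $|\mathbb E_{G_i}h(Y)-\mathbb E_{G_i'}h(Y')|\le\omega$ for each $i$ and each 2-Lipschitz $h$ with $|h|\le1$.

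Add independent $\mathcal N(0,\sigma^2I)$ noise to both vectors, where $\sigma=\omega/(16\sqrt k)$. Each expectation changes by at most $\omega/8$. By Fourier inversion, the smoothed densities differ pointwise by at most $2\sqrt k\,\zeta\sigma^{-k}$. By Markov's inequality, the smoothed $Y$ leaves the cube $[-16R/\omega,16R/\omega]^{k-1}$ with probability at most $\omega/8$. The smoothed laws are therefore at total variation distance at most
$$\omega/8+(32R/\omega)^{k}\cdot2\sqrt k\,\zeta\sigma^{-k}\le\omega/4.$$
The total error is at most $2(\omega/8)+2(\omega/4)<\omega$. ∎

### 2.2 Reduction to Overlapping Components

**Definition 2.4.** A nonsingular family is *$R$-conditioned* if, for all $i,j$ and all quadratics $q$, we have $\|q\|_{L^2(G_j)}\le R\|q\|_{L^2(G_i)}$ and $\mathbb E_{G_i}\|Y\|\le R$.

**Lemma 2.5 (Clustering).** *Every family can be partitioned, in polynomial time, into clusters with the following properties.*

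1. *Each cluster has a common affine support, on which it is $R$-conditioned with $R=(k/\omega)^{O(k)}$.*
2. *Replace each cluster by a family on $\mathbb R^m$ at $W$-distance at most $\omega$ from it, and put different clusters on different parallel hyperplanes of $\mathbb R^{m+1}$. The resulting family $\mathbf G'$ satisfies $W(\mathbf G,\mathbf G')\le2\omega$.*

*Proof.* Let $\theta=\omega/(2k)$. Join $i$ and $j$ if $\int\sqrt{g_ig_j}\ge\theta$; this integral has a closed form. The clusters are the connected components.

Adjacent components have the same support. By Cauchy–Schwarz they satisfy $\int\min(g_i,g_j)\ge\beta:=\theta^2/2$. Thus any event of $G_i$-probability at least $1-\beta/2$ has $G_j$-probability at least $\beta/2$. In particular,
$$G_j\big(|q|\le\sqrt{2/\beta}\,\|q\|_{L^2(G_i)}\big)\ge\beta/2.$$
Also, the integral of $\min(g_i,g_j)$ over $\{|\log(g_j/g_i)|>s\}$ is at most $2e^{-s}$, so
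$$G_i\big(|\log(g_j/g_i)|\le\log(4/\beta)\big)\ge\beta/2.$$
Fact 2.1 now gives $\|q\|_{L^2(G_j)}\le\theta^{-O(1)}\|q\|_{L^2(G_i)}$ and $\|\log(g_j/g_i)\|_{L^2(G_i)}\le\theta^{-O(1)}$. Chaining these bounds along paths of length less than $k$ proves the first part.

For the second part, draw a uniform label $i$ and then $x\sim G_i$. Let $p^\circ$ be $p(x)$ conditioned on the cluster of $i$. Summing over ordered pairs in different clusters,
$$\mathbb E\|p(x)-p^\circ\|_1=\frac2k\sum_{i,j}\int\frac{g_ig_j}{\sum_lg_l}\le\frac2k\sum_{i,j}\int\sqrt{g_ig_j}\le2k\theta=\omega.$$
The law of $p^\circ$ is the average of the clusters' posterior laws, weighted by cluster size. The law $\pi'$ is the same average for their replacements. Convexity of the Wasserstein distance finishes the proof. ∎

A cluster of size one can be replaced by a point mass. The bounds below increase with $k$, so we write $k$ for the size of the cluster being reduced.

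## 3 Exact Reduction via Gaussian Sections

This section defines sections and proves Theorem 1.6 and Corollary 1.7.

Let $\mathbf G$ be nonsingular, with $G_i=\mathcal N(\mu_i,\Sigma_i)$, and choose affine coordinates in which $G_1=\mathcal N(0,I)$. For $u\in\mathbb R^d$ and a $d\times m$ matrix $B$ with $\|B\|_{\rm op}\le1$, the *section* of $\mathbf G$ along $(u,B)$ consists of the measures
$$d\nu_i(z)=e^{Y_i(u+Bz)}\gamma(z)\,dz\qquad\text{on }\mathbb R^m.$$
Each $\nu_i$ is a positive multiple of a Gaussian with precision matrix
$$(I-B^\top B)+B^\top\Sigma_i^{-1}B.\tag{3.1}$$
The eigenvalues of this matrix lie between the smallest and the largest of $1$ and the eigenvalues of $\Sigma_i^{-1}$.

### 3.1 The Localization Step

For a unit vector $v$ and $|s|\le1/2$, the *step* $(v,s)$ replaces $(u,B)$ by
$$\Big(u+sBv,\ B\big(I-(1-\sqrt{1-s^2})vv^\top\big)\Big).$$
It preserves $\|B\|_{\rm op}\le1$. Its effect on the law of $u+Bz$ is the same as changing the law of $\xi=\langle v,z\rangle$ from $\mathcal N(0,1)$ to $\mathcal N(s,1-s^2)$. The ratio of these two densities is
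$$\rho_s(\xi)=(1-s^2)^{-1/2}\exp\Big(\frac{2s\xi-s^2\xi^2-s^2}{2(1-s^2)}\Big).$$
Since $2s\xi-s^2\xi^2\le1$, we have $\rho_s\le2$, and hence $|\partial_s^3\rho_s|\le C(1+\xi^6)$. Also $\log\rho_s=s\xi-s^2\xi^2/2+O_\xi(s^3)$, so $\rho_s$ has no second-order term in $s$. Taylor's theorem gives
$$|\rho_s(\xi)-1-s\xi|\le C|s|^3(1+\xi^6).\tag{3.2}$$

In contrast, the potential $\Phi(u,B)=\|u\|^2+2\|B\|_F^2$ changes by $2s\langle u,Bv\rangle-s^2\|Bv\|^2$. So for one of the two signs of $s$,
$$\Phi\text{ decreases by at least }s^2\|Bv\|^2.\tag{3.3}$$

**Lemma 3.1 (Gaussian Localization, cf. [Kla17, EKZ20]).** *Let $f_1,\dots,f_N:\mathbb R^d\to\mathbb R$ be continuous, with $|f_j(x)|=O(e^{\theta\|x\|^2/2})$ for some $\theta<1$. There are $u\in\mathbb R^d$ and a $d\times N$ matrix $B$ with $\|B\|_{\rm op}\le1$ such that*
$$\mathbb E_{z\sim\mathcal N(0,I_N)}f_j(u+Bz)=\mathbb E_{x\sim\mathcal N(0,I_d)}f_j(x)\qquad\text{for all }j.$$

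*Proof.* Let $B$ range over $d\times d$ matrices of operator norm at most one, and put $e_j(u,B)=\mathbb Ef_j(u+Bz)-\mathbb Ef_j(z)$. These functions are continuous by dominated convergence. For $\lambda>0$, minimize $\Phi+\lambda\sum_je_j^2$. The value at $(0,I)$ is $2d$. So a minimizer exists, and it satisfies $\|u\|^2\le2d$ and $\sum_je_j^2\le2d/\lambda$.

Suppose that $\operatorname{rank}B>N$ at a minimizer. Choose a unit vector $v$ orthogonal to $\ker B$ and to the $N$ vectors $\mathbb E[zf_j(u+Bz)]$. By (3.2), the step $(v,s)$ changes each $e_j$ by $O(|s|^3)$. Since $Bv\ne0$, (3.3) contradicts minimality for small $|s|$.

Now let $\lambda\to\infty$ and take a limit point of the minimizers. It has rank at most $N$ and satisfies $e_j=0$ for all $j$. Finally, replace $B$ by a $d\times N$ matrix with the same $BB^\top$. ∎

### 3.2 Proofs of Theorem 1.6 and Corollary 1.7

*Proof of Theorem 1.6.* Suppose first that $\mathbf G$ is nonsingular, with $G_1=\mathcal N(0,I)$. Apply Lemma 3.1 to the $k-1$ functions $e^{Y_2},\dots,e^{Y_k}$ and to the $N$ functions $F(e^{Y_1},\dots,e^{Y_k})$. The growth condition holds because $Y_i$ has Hessian $I-\Sigma_i^{-1}\prec I$.

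The first $k-1$ constraints give every $\nu_i$ mass one, so the section is a nonsingular family. By homogeneity of $F$, the value of a functional on the section is $\mathbb EF(e^{Y_1},\dots,e^{Y_k})(u+Bz)$. The other $N$ constraints say that this equals its value on $\mathbf G$.

In general, group the components by affine support. If there is one group, restrict to its support. Otherwise the groups are mutually singular, and each functional is a sum over groups of the functional given by the corresponding face of the orthant. Each group has at most $k-1$ members, so it can be reduced to dimension $N+k-2$. Put the reduced groups on different parallel hyperplanes of $\mathbb R^{N+k-1}$. ∎

*Proof of Corollary 1.7.* The first part is Theorem 1.6 for $2k$ Gaussians and $k^2+1$ functionals.

For the second, we may assume that the components are distinct, and hence linearly independent [YS68]. Then $\|a\|_{\mathbf G}=\int|\sum_ia_ig_i|$ is a norm on $\mathbb R^k$. Use Theorem 1.6 to preserve its values on an $(\eta/2)$-net of its unit sphere, of size at most $(6/\eta)^k$. The maximum $M$ of the seminorm $\|\cdot\|_{\mathbf G'}$ on that sphere satisfies $M\le1+\eta M/2$, so $M\le1+\eta$. Its minimum there is at least $1-\eta M/2\ge1-\eta$. ∎

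## 4 Polylogarithmic Dimension: Proof of Theorem 1.3

We now show that few moments determine a quadratic. The first part of the next proposition gives Theorem 1.3, and the second is used by the algorithm. Neither part depends on the dimension or on the scale of the quadratic.

**Proposition 4.1 (Moments Determine Quadratics).** *Let $Q$ and $\widetilde Q$ be quadratics in Gaussian vectors of arbitrary dimensions, and let $L\ge2$.*

1. *If $\mathbb EQ^j=\mathbb E\widetilde Q^j$ for all $j\le L$, then $|\mathbb Ee^{\mathrm itQ}-\mathbb Ee^{\mathrm it\widetilde Q}|\le Ce^{-cL}$ for every real $t$.*
2. *Let $\xi$ be an affine function of the Gaussian vector underlying $Q$. If $\mathbb E[\xi Q^j]=0$ for $0\le j\le L$, then $|\mathbb E[\xi e^{\mathrm itQ}]|\le Ce^{-cL}\|\xi\|_{L^2}$ for every real $t$.*

### 4.1 Clearing the Singularities

After diagonalizing, we can write
$$Q=a+\sum_j\Big(\frac{\lambda_j}2(Z_j^2-1)+b_jZ_j\Big)$$
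with independent standard normals $Z_j$. For $s$ near zero or on the imaginary axis, $\mathbb Ee^{sQ}=e^{\psi(s)}$, where
$$\psi(s)=as+\frac12\sum_j\Big(-\log(1-\lambda_js)-\lambda_js+\frac{b_j^2s^2}{1-\lambda_js}\Big).$$
The decay of the characteristic function is measured by
$$D(t):=-\operatorname{Re}\psi(\mathrm it)=\frac14\sum_j\log(1+\lambda_j^2t^2)+\frac12\sum_j\frac{b_j^2t^2}{1+\lambda_j^2t^2}.$$
This function is continuous and nondecreasing in $|t|$. It is unbounded unless $Q$ is constant.

**Lemma 4.2 (A Denominator of Small Growth).** *Suppose that $D(1)\le\ell$, where $\ell\ge1$. There is an entire function $P$, with $|P|\ge1$ on the imaginary axis, such that the functions*
$$P(s),\qquad P(s)^2(\psi'(s)-a),\qquad P(s)\sum_j\frac{v_jb_js}{1-\lambda_js}\quad(\text{for any }\|v\|\le1)$$
*extend to entire functions bounded by $e^{C\ell}$ on the disc $|s|\le2$.*

*Proof.* The hypothesis gives $\prod_j(1+\lambda_j^2)\le e^{4\ell}$ and $\sum_jb_j^2/(1+\lambda_j^2)\le2\ell$. Consequently,
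$$\sum_j\lambda_j^2\le e^{4\ell},\qquad\sum_jb_j^2\le2\ell e^{4\ell}.\tag{4.1}$$
Define
$$P(s)=\prod_{|\lambda_j|\le1}(1-\lambda_js)e^{\lambda_js}\prod_{|\lambda_j|>1}(1-\lambda_js).$$
Every factor has modulus at least one on the imaginary axis.

On $|s|\le2$, the $j$-th factor has modulus at most $(1+\lambda_j^2)^3$. For $|\lambda_j|\le1$, this follows from $|(1-y)e^y|\le e^{|y|^2/2}$ and $e^{2\lambda_j^2}\le(1+\lambda_j^2)^3$. For $|\lambda_j|>1$, it follows from $1+2|\lambda_j|\le(1+\lambda_j^2)^2$. Hence on this disc,
$$|P(s)|\le e^{12\ell},\qquad\Big|\frac{P(s)}{1-\lambda_js}\Big|\le e^{12\ell+2}\quad\text{for every }j.\tag{4.2}$$
Finally,
$$\psi'(s)-a=\frac12\sum_j\Big(\frac{(\lambda_j^2+b_j^2)s}{1-\lambda_js}+\frac{b_j^2s}{(1-\lambda_js)^2}\Big).$$
The claims follow from (4.1), (4.2) and $\sum_j|v_jb_j|\le\|b\|$. ∎

*Proof of Proposition 4.1.* Put $\ell=c_0L$ for a small constant $c_0>0$. We may assume that $\ell\ge1$, since otherwise both claims are trivial. We use the Schwarz lemma in the following form. If an entire function is bounded by $M$ on $|s|\le2$ and vanishes to order $L$ at zero, then it is bounded by $2^{-L}M$ on $|s|\le1$.

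*Part 1.* The means and variances agree, so we may assume that neither quadratic is constant. Multiply both by the same scalar so that $\max(D(1),\widetilde D(1))=\ell$. By Lemma 4.2, the function
$$P^2\widetilde P^2(\psi'-\widetilde\psi')$$
is entire and bounded by $e^{C\ell}$ on $|s|\le2$. The first $L$ cumulants agree, so it vanishes to order $L$ at zero. On the unit disc it is therefore at most $2^{-L}e^{C\ell}\le e^{-\ell}$, provided $c_0$ is small enough.

Since $|P|,|\widetilde P|\ge1$ on the imaginary axis, integration gives $|\psi(\mathrm it)-\widetilde\psi(\mathrm it)|\le e^{-\ell}$ for $|t|\le1$. The exponential is 1-Lipschitz on the left half-plane, which proves the claim in this range. The same estimate shows that both $D(1)$ and $\widetilde D(1)$ are at least $\ell-1$. By monotonicity, both characteristic functions have modulus at most $e^{1-\ell}$ for $|t|\ge1$.

*Part 2.* As $\mathbb E\xi=0$, we may assume that $\xi=\sum_jv_jZ_j$ with $\|v\|=1$, and that $Q$ is nonconstant. Rescale $Q$ so that $D(1)=\ell$. We have
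$$\mathbb E[\xi e^{sQ}]=e^{\psi(s)}\chi(s),\qquad\chi(s)=\sum_j\frac{v_jb_js}{1-\lambda_js}.$$
By hypothesis, $\chi$ vanishes to order at least $L$ at zero. The Schwarz lemma applied to $P\chi$ gives $|\chi(\mathrm it)|\le e^{-\ell}$ for $|t|\le1$. For $|t|\ge1$, Cauchy–Schwarz gives $|\chi(\mathrm it)|^2\le2D(t)$, and so
$$|\mathbb E[\xi e^{\mathrm itQ}]|\le e^{-D(t)}\sqrt{2D(t)}\le e^{-D(t)/2}\le e^{-\ell/2}.\qquad∎$$

### 4.2 Proof of the Main Theorem

*Proof of Theorem 1.3.* Apply Lemma 2.5 with $\omega=\eta/(2k)$, and fix a cluster. It is $R$-conditioned with $R=(k/\eta)^{O(k)}$. Choose $L=O(k^2\log(k/\eta))$ so that the error in Proposition 4.1 is below the threshold for $\zeta$ in Lemma 2.3.

The mixed moments $\mathbb E_{G_i}Y^\kappa$, for $i\in[k]$ and multi-indices $|\kappa|\le L$, are functionals. Their number is
$$N=k\binom{L+k-1}{k-1}.\tag{4.3}$$
The nonsingular case of Theorem 1.6 gives a nonsingular family on $\mathbb R^{N+k-1}$ with the same mixed moments. For every $i$ and $t$, the quadratic $\langle t,Y\rangle$ under $G_i$ then has the same first $L$ moments as $\langle t,Y'\rangle$ under $G_i'$. By Proposition 4.1(1) and Lemma 2.3, the new cluster is within $W$-distance $\omega$ of the old one.

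Lemma 2.5 assembles the new clusters into a family $\mathbf G'$ with $W(\mathbf G,\mathbf G')\le2\omega$. Lemma 2.2 gives $\Delta(\mathbf G,\mathbf G')\le\eta$. The dimension is at most
$$N+k\le2k\Big(\frac{e(L+k-1)}{k-1}\Big)^{k-1}\le\big(Ck\log(k/\eta)\big)^{k-1}.\qquad∎$$

## 5 An Efficient Reduction: Proof of Theorem 1.4

We replace the minimization in Lemma 3.1 by a greedy walk. With steps of inverse polynomial size, the high moments need not be preserved accurately. We therefore use them only to choose directions, and we track the characteristic functions directly.

### 5.1 Algorithm

> **Algorithm 5.1 (One Round of Reduction).**
>
> **Input:** An $R$-conditioned family on $\mathbb R^d$ with $G_1=\mathcal N(0,I)$, and an accuracy $\omega$.
>
> **Parameters:** $K=kdR/\omega$, $\zeta=K^{-C_1k}$, $\tau=\zeta K^{-C_1}$, $s=\tau^3$ and $L=\lceil C_1\log(1/s)\rceil$, where $C_1$ is a large constant. Let $N$ be as in (4.3).
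>
> **Output:** A family in dimension at most $N$.
>
> **Operation:**
> 1. **Initialize.** Set $(u,B)=(0,I_d)$. Let $\nu_1,\dots,\nu_k$ always denote the current section.
> 2. **Localize.** While $B$ has more than $N$ singular values of size at least $\tau$:
>    - In the span of their right singular vectors, find a unit vector $v$ orthogonal to $\int z\,Y(u+Bz)^\kappa\,d\nu_i(z)$ for all $i\in[k]$ and $|\kappa|\le L$.
>    - Take the step $(v,\pm s)$, with the sign given by (3.3).
> 3. **Truncate.** Set the singular values below $\tau$ to zero. Normalize the $\nu_i$, discard the coordinates in $\ker B$, and output the result.

### 5.2 Analysis

**Lemma 5.2.** *Algorithm 5.1 runs in time $\mathrm{poly}_k(K)$, and its output is within $W$-distance $\omega$ of its input.*

*Proof.* Each step lowers $\Phi$ by at least $s^2\tau^2$. So there are at most $2d/(s\tau)^2$ steps, and $\|u\|^2\le2d$ throughout.

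Up to scaling, the vectors in Step 2 are Taylor coefficients of the Gaussian integral $t\mapsto\int ze^{\langle t,Y(u+Bz)\rangle}d\nu_i$. Its closed form involves the inverse and the log-determinant of a matrix that is affine in $t$. Expanding these as power series to degree $L$ takes $\mathrm{poly}(d,L^k)$ operations. This proves the bound on the running time.

Applying Definition 2.4 to affine functions gives $\|\mu_i\|\le R$ and $R^{-2}I\preceq\Sigma_i\preceq R^2I$. Hence $\|\nabla Y_i(x)\|\le K^{O(1)}(1+\|x\|)$. By (3.1), whenever $\|u\|^2\le2d$ and $\|B\|_{\rm op}\le1$, the normalized $\nu_i$ has mean and covariance of norm $K^{O(1)}$. The exponents hidden in $K^{O(1)}$ do not depend on $C_1$.

We track the quantities
$$\varphi_i(t)=\int e^{\mathrm i\langle t,Y(u+Bz)\rangle}\,d\nu_i(z).$$
Initially, $\varphi_i$ is the characteristic function of $Y$ under $G_i$. Assume for now that every mass $\varphi_i(0)$ stays below $2$.

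*Localization.* A step multiplies the integrand by $\rho_{\pm s}(\xi)$, where $\xi=\langle v,z\rangle$. By the choice of $v$, Proposition 4.1(2) applies to $\xi$ and $Q=\langle t,Y(u+Bz)\rangle$ under the normalized $\nu_i$. Together with (3.2), it shows that $\varphi_i(t)$ changes by at most
$$K^{O(1)}(se^{-cL}+s^3)\le K^{O(1)}s^3.$$
The total change over all steps is at most $K^{O(1)}s/\tau^2=K^{O(1)}\tau$.

*Truncation.* Write $B=B_0+B_1$, where $B_1$ carries the small singular values. Interpolate along $B_0+\theta B_1$ for $0\le\theta\le1$. These matrices have operator norm at most one. Differentiating under the integral and using the gradient bound gives
$$|\partial_\theta\varphi_i(t)|\le K^{O(1)}\tau(1+\|t\|).$$

For large $C_1$, the two contributions sum to at most $\zeta(1+\|t\|)/(10k)$. Taking $t=0$ justifies the assumption on the masses, by induction over the steps and continuity in $\theta$. The final masses lie within $\zeta/(10k)$ of one.

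Normalizing therefore changes $\varphi_i(t)$ by at most $\zeta/(10k)$, and shifts the vector of log-likelihood ratios by a constant of norm at most $\zeta/2$. The discarded coordinates do not affect these ratios. The output thus satisfies the hypothesis of Lemma 2.3. ∎

*Proof of Theorem 1.4.* One round leaves a dependence on $\log d$, which we remove by iterating. When the current dimension is $d'$, apply Lemma 2.5 with $\omega=\eta/(20kd')$ and run Algorithm 5.1 on each cluster. This takes time $\mathrm{poly}_k(d'/\eta)$ and costs at most $2\omega$ in $W$. The new dimension is at most $C_k\log^{k-1}(d'/\eta)$. Perform such a round as long as this bound is at most $d'/2$.

The dimensions decrease geometrically, so the total cost in $W$ is at most $\eta/(5k)$. The final dimension $m$ satisfies $m\le2C_k\log^{k-1}(m/\eta)$. If $m\le1/\eta$, this gives $m=O_k(\log^{k-1}(1/\eta))$. Otherwise it gives $m=O_k(1)$. Lemma 2.2, with accuracy $\eta/(2k)$, supplies the two maps. ∎

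## 6 Lower Bounds: Proof of Theorem 1.5

We compare the number of distinguishable families in high and in low dimension. In this section, implied constants may depend on $k$.

Put $n=k-1$ and $\mathcal C=[\frac1{2k},\frac1k]^n$. For $z\in\mathcal C$, let $\alpha=(1-\sum_iz_i,z_1,\dots,z_n)$, so that every $\alpha_i\ge1/(2k)$. The *Hellinger transform* of $\mathbf G$ is
$$H(z)=\int\prod_ig_i^{\alpha_i}.$$
If $g_i\propto\exp(-\frac12x^\top A_ix+b_i^\top x)$, then
$$\log H=\Psi\Big(\sum_i\alpha_iA_i,\sum_i\alpha_ib_i\Big)-\sum_i\alpha_i\Psi(A_i,b_i),\tag{6.1}$$
where $\Psi(A,b)=\frac12b^\top A^{-1}b-\frac12\log\det A$.

**Lemma 6.1 (Continuity).** *On $\mathcal C$, we have $|H-H'|\le k\,(2\Delta(\mathbf G,\mathbf G'))^{1/(2k)}$.*

*Proof.* By Hölder's inequality, applying a common randomized map to all components cannot decrease $H$. Next, $|a^{\alpha_i}-b^{\alpha_i}|\le|a-b|^{\alpha_i}$ for $a,b\ge0$. So, by Hölder's inequality again, moving the $i$-th component by $\eta$ in total variation changes $H$ by at most $(2\eta)^{\alpha_i}$. Apply these two facts to $T$ and to $T'$. ∎

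### 6.1 Many Families in High Dimension

For an integer $L\ge1$ and a sufficiently small constant $\delta_0=\delta_0(k)$, set
$$\delta=\delta_0L^{-(n-1)/2},\qquad\Lambda=L\log(1/\delta)\ge L.$$

**Lemma 6.2 (Packing).** *There are at least $\exp(L^n\Lambda)$ families with $\log H\ge-2L$ on $\mathcal C$ whose functions $\log H$ are pairwise at least $e^{-C_2\Lambda}$ apart in the supremum norm on $\mathcal C$. Here $C_2$ depends only on $k$.*

*Proof.* Index the coordinates of $\mathbb R^{L^n}$ by the points $a$ of the grid $\{\delta/L,2\delta/L,\dots,\delta\}^n$. For each $a$, choose $\beta_a\in[0,L^{-n}]$ among the multiples of $e^{-\Lambda}L^{-n}$. There are at least $\exp(L^n\Lambda)$ choices. Let $G_1=\mathcal N(0,I)$, and for $i\in[n]$ let
$$g_{i+1}(x)\propto\exp\Big(-\frac12\sum_a(1-a_i)x_a^2+\mathbf 1[i=1]\sum_a\sqrt{\beta_a}\,x_a\Big).$$
By (6.1), $\log H(z)=h(z)+\frac{z_1}2f_\beta(z)$, where
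$$h(z)=\frac12\sum_a\Big(\sum_iz_i\log(1-a_i)-\log(1-\langle a,z\rangle)\Big),$$
$$f_\beta(z)=\sum_a\beta_a\Big(\frac{z_1}{1-\langle a,z\rangle}-\frac1{1-a_1}\Big).$$
We have $h\ge-L^n\delta^2\ge-L$ and $f_\beta\ge-2$, so $\log H\ge-2L$.

Let $\varepsilon$ be the difference of two distinct choices of $\beta$. We bound $f_\varepsilon$ from below in two steps.

*Some Taylor coefficient is large.* For the nodes $\{1/L,\dots,1\}$, each Lagrange basis polynomial has coefficients of total absolute value at most $(4e)^L$. Indeed, its numerator contributes at most $2^L$, and its denominator is $(j-1)!(L-j)!/L^{L-1}\ge(2e)^{-L}$ in absolute value. Taking products and rescaling, the indicator of any point of our grid is a polynomial of degree less than $nL$ whose coefficients have total absolute value at most $(4e/\delta)^{nL}\le\delta^{-2nL}$. Hence some multi-index $\kappa$ with $|\kappa|<nL$ satisfies
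$$\Big|\sum_a\varepsilon_aa^\kappa\Big|\ge\delta^{2nL}\|\varepsilon\|_\infty.$$
The coefficient of $z_1z^\kappa$ in $f_\varepsilon$ is this sum times a multinomial coefficient, so it is at least as large.

*Some value on $\mathcal C$ is large.* Truncate the Taylor series of $f_\varepsilon$ at degree $J=8nL$. Since $\langle a,z\rangle\le\delta$, the error on $\mathcal C$ is at most $L^n\delta^J\|\varepsilon\|_\infty$. By the same interpolation on a grid in $\mathcal C$, the coefficients of a polynomial of degree $J$ are at most $e^{O(J)}$ times its supremum on $\mathcal C$. For small $\delta_0$, this factor is at most $\delta^{-4nL}$. Therefore
$$\sup_{\mathcal C}|f_\varepsilon|\ge(\delta^{6nL}-L^n\delta^{8nL})\|\varepsilon\|_\infty\ge\tfrac12\delta^{6nL}\|\varepsilon\|_\infty.$$
The lemma follows because $\delta^L=e^{-\Lambda}$, $\|\varepsilon\|_\infty\ge e^{-(n+1)\Lambda}$ and $z_1\ge1/(2k)$. ∎

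### 6.2 Few Families in Low Dimension

**Lemma 6.3 (Covering).** *Let $1\le m\le L^n$. Consider a collection of families on $\mathbb R^m$ with $\log H\ge-3L$ on $\mathcal C$, whose functions $\log H$ are pairwise at least $\frac12e^{-C_2\Lambda}$ apart. Its size is at most $\exp(O(m^2\Lambda))$. If $k=2$, its size is at most $\exp(O(m\Lambda))$.*

*Proof.* Since $H>0$, the components of each family share a support. Restricting to it and appending independent standard normal coordinates, we may assume that the family is nonsingular on $\mathbb R^m$. An affine change of variables then gives $\sum_iA_i=kI$ and $\sum_ib_i=0$. None of these operations changes $H$.

Evaluate (6.1) at $\alpha=(1/k,\dots,1/k)$ and use $\sum_i\operatorname{tr}(A_i-I)=0$. This gives
$$\sum_i\Big(b_i^\top A_i^{-1}b_i+\sum_{\lambda\in\operatorname{spec}A_i}(\lambda-1-\log\lambda)\Big)=-2k\log H\le6kL.$$
Every term is nonnegative, so $e^{-7kL}I\preceq A_i\preceq kI$ and $\|b_i\|^2\le6k^2L$.

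On this convex set of parameters, (6.1) is Lipschitz with constant $m^{O(1)}e^{O(L)}=e^{O(\Lambda)}$, uniformly on $\mathcal C$. So each cell of a suitable grid of mesh $e^{-O(\Lambda)}$ contains at most one member of the collection. There are $O(m^2)$ parameters, which proves the first bound. If $k=2$, a rotation makes both $A_1$ and $A_2=2I-A_1$ diagonal, leaving $O(m)$ parameters. ∎

*Proof of Theorem 1.5.* Let $m=m_k(\eta)$. Take the largest $L$ with $\Lambda\le c_k\log(1/\eta)$, where $c_k>0$ is small. Replace each family of Lemma 6.2 by a family on $\mathbb R^m$ within distance $\eta$. Since $H\ge e^{-2\Lambda}$, Lemma 6.1 shows that, for small $\eta$, this moves $\log H$ by at most $\frac14e^{-C_2\Lambda}$.

By Lemma 6.3, either $m>L^n$ or $m^2=\Omega(L^n)$. For $k=2$, we obtain $m=\Omega(L)$ in both cases.

For every $k$ we have $L=\Omega(\log(1/\eta)/\log\log(1/\eta))$, which gives the second bound. For $k=2$, the parameter $\delta$ is constant, so $L=\Omega(\log(1/\eta))$. Repeating a component shows that $m_k\ge m_2$, which gives the first bound. ∎

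### 6.3 Reductions with a Common Mean

**Proposition 6.4 (The Means Must Differ).** *Let $\eta$ be small and $d\ge1/\eta$. Any two Gaussians on $\mathbb R^m$ with a common mean that are within Le Cam distance $\eta$ of the pair (1.1) have $m=\Omega(\eta^{-1/4})$.*

*Proof.* Here $\mathcal C=[1/4,1/2]$. The pair (1.1) has $H=\Omega(1)$ on $\mathcal C$. By Lemma 6.1, the new pair has a common support, and the two functions $\log H$ differ by $O(\eta^{1/4})$.

A pair with a common mean and support can be brought to precision matrices $I$ and $\operatorname{diag}(a_j)$. By (6.1),
$$(\log H)''=\tfrac12\sum_jx_j^2,\qquad(\log H)''''=3\sum_jx_j^4,\qquad x_j(z)=\frac{a_j-1}{1+z(a_j-1)}.$$
Each $|x_j|$ varies by at most a factor of two on $\mathcal C$. So the second and fourth finite differences of $\log H$, with step $1/16$, are within constant factors of $\sum_jx_j(1/2)^2$ and $\sum_jx_j(1/2)^4$.

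For (1.1), these sums are $\Theta(1)$ and $\Theta(1/d)$. For the new pair, they are therefore $\Theta(1)$ and $O(\eta^{1/4})$. The inequality $(\sum_jx_j^2)^2\le m\sum_jx_j^4$ completes the proof. ∎
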